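\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{openproblem}{Open Problem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\HH}{\mathcal H}
\newcommand{\MM}{\mathcal M}
\newcommand{\OO}{\mathcal O}
\newcommand{\Ls}{\Lambda_\star}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\textbf{The Largest Step Size of a Filtered One-Call Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
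\noindent
A filtered one-call method evaluates an $L$-Lipschitz operator $B$ once per
iteration, at a point formed linearly from the past. We determine how large a
step such memory permits when $B$ is monotone with respect to a solution (the
Minty condition). The answer is
\[
\lambda L=\Ls:=2\varphi^{-5/2}\approx0.6006,\qquad \varphi=\tfrac{1+\sqrt5}2 .
\]
Above this value every filter with convergent coefficients, of any length,
diverges exponentially on some finite-dimensional instance. Below it, a
splitting with one step of memory, one evaluation and one resolvent per
iteration is stable under the same condition and converges weakly on every
solvable monotone inclusion $0\in Ax+Bx$. Under quasi-strong monotonicity with
condition number $\kappa$, the best linear rate of any stationary one-call
method is $1-(\Ls+o(1))/\kappa$. The lower bounds use the ladder-height
factorization of a random walk and Littlewood's subordination theorem. No
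spectral argument can give them: we also construct a filter that converges with
a step above $\Ls/L$ on all solvable monotone equations.
\end{abstract}

\section{Introduction}
\subsection{The problem and the oracle model}
Let $\HH$ be a real Hilbert space, $A$ a maximally monotone operator on $\HH$,
and $B\colon\HH\to\HH$ an $L$-Lipschitz map. We study the problem
\begin{equation}\label{eq:prob}
\text{find }x^\star\text{ with }0\in Ax^\star+Bx^\star .
\end{equation}
If $A$ is the normal cone of a closed convex set $C$, this is the variational
inequality $\mathrm{VI}(C,B)$, and the resolvent $J_{\tau A}=(I+\tau A)^{-1}$
is the projection onto $C$. We call $B$ \emph{$\sigma$-star-monotone} at a
solution $x^\star$ if
\begin{equation}\label{eq:star}
\inner{Bu-Bx^\star}{u-x^\star}\ge\sigma\|u-x^\star\|^2\qquad\forall u\in\HH .
\end{equation}
For $A=0$ this is the Minty condition when $\sigma=0$, and quasi-strong
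monotonicity when $\sigma>0$. It is the form in which monotonicity enters the
classical Lyapunov estimates. Let $\MM_{\sigma,L}$ be the class of
$L$-Lipschitz maps $B\colon\R^d\to\R^d$, $d$ arbitrary, that satisfy
\eqref{eq:star} at a zero $x^\star$ of $B$.

Shehu \cite{shehu} gives the reflected gradient method \cite{malitsky} a memory:
\begin{equation}\label{eq:shehu}
x_{k+1}=P_C(x_k-\lambda Bu_k),\qquad
u_k=x_k+\theta_k(x_k-x_{k-1})+\beta_k(x_k-u_{k-1}).
\end{equation}
For $\beta_k\equiv0$ and $\theta_k\equiv\theta>\frac12$, he computes the
threshold for $\lambda L$ on the plane rotation \cite[Section~10]{shehu}:
\begin{equation}\label{eq:Lambda}
\Lambda(\theta)=\frac1\theta\sqrt{\frac{2\theta-1}{2\theta+1}},\qquad
\max_{\theta>1/2}\Lambda(\theta)=\Lambda(\varphi/2)=\Ls .
\end{equation}
This describes one family of methods on one operator. A constant filter
$\beta_k\equiv\frac1{10}$ already tolerates a step above $\Ls/L$ on every
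monotone matrix (Example~\ref{ex:affine}). We therefore ask: \emph{what is the
largest step that any filter allows?} The following definition makes the
question independent of how a method is parametrized. Lower bounds only need
the case $A=0$.

\begin{definition}\label{def:method}
A \emph{linear one-call method} is a recursion
\begin{equation}\label{eq:method}
u_k=u_0-\sum_{j=1}^k p_{k,j}\,Bu_{k-j}\qquad(k\ge1)
\end{equation}
with prescribed real coefficients and $p_{k,1}\ne0$, so that the newest
evaluation is used. It is \emph{stationary} if $p_{k,j}=p_j$ does not depend on
$k$. It \emph{has step $\lambda$} if the $p_{k,j}$ are bounded, the limits
$p_j=\lim_kp_{k,j}$ exist, and $p_j\to\lambda$. In either case its
\emph{symbol} is $p(z)=\sum_{j\ge1}p_jz^j$.
\end{definition}

Thus the step is the weight that an evaluation keeps in the long run. For
\eqref{eq:shehu} with $C=\HH$, $\theta_k+\beta_k=1$ and $u_0=x_0$, one finds
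$p_{k,j}=\lambda\bigl(1+\prod_{i=0}^{j-2}(-\beta_{k-i})\bigr)$. This method has
step $\lambda$ whenever $(\beta_k)$ converges and $\sup_k|\beta_k|<1$. The
definition also covers the unconstrained optimistic gradient and golden ratio
methods, stable linear multistep methods, and anchoring with vanishing weights.

\begin{table}[ht]
\centering\small
\caption{Step ranges proved in the cited papers for monotone variational
inequalities or inclusions.}\label{tab}
\begin{tabular}{@{}lcl@{}}
\toprule
method & evaluations & bound on $\lambda L$ per evaluation\\
\midrule
forward--backward--forward \cite{tseng} & 2 & $1/2$\\
reflected gradient \cite{malitsky} & 1 & $\sqrt2-1$\\
shadow Douglas--Rachford \cite{cmt} & 1 & $1/3$\\
forward--reflected--backward \cite{mt} & 1 & $1/2$, sharp \cite{shehu2}\\
summable filter \cite{shehu} & 1 & $1/5$; $\sqrt2-1$ for bounded $C$\\
\textbf{scheme \eqref{eq:split}} & \textbf{1} & $\Ls\approx0.6006$\\
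\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item \textbf{A ceiling for all filters.} Every linear one-call method with step
$\lambda>\Ls/L$ diverges exponentially on some $B\in\MM_{0,L}$
(Theorem~\ref{thm:ceiling}). This is the main result. The counterexample is
defined on the whole space, and the run starts with empty memory.
\item \textbf{A matching splitting.} Scheme \eqref{eq:split} is stable under
\eqref{eq:star} for $\lambda L<\Lambda(\theta)$ and every $A$, and it converges
weakly if $B$ is monotone (Theorem~\ref{thm:split}). So the ceiling is exact,
and constraints do not lower it. For $A=0$ this proves the nonlinear version of
\eqref{eq:Lambda}, which \cite{shehu} leaves open.
\item \textbf{The optimal stationary rate.} Among all stationary methods, tuned
in any way to $\sigma$ and $L$, the best worst-case rate on $\MM_{\sigma,L}$ is
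$1-(\Ls+o(1))\sigma/L$ (Theorem~\ref{thm:rate}).
\item \textbf{Monotonicity is strictly easier.} Some finite filter converges
with a step above $\Ls/L$ on all solvable monotone equations
(Proposition~\ref{prop:mono}). Hence the counterexamples in (i) cannot in
general be linear, or even monotone.
\end{enumerate}

\subsection{Related work}
One-call methods go back to Popov \cite{popov}; Table~\ref{tab} lists later
step ranges. For $A=0$ and $\theta=1$, the sharp nonlinear bound $1/\sqrt3$ is
due to Nguyen, Trinh and Vuong \cite{ntv}. Ou, Themelis and Latafat \cite{otl}
treat all reflection coefficients $\theta>\frac12$ in the proximal setting,
under a bound on $\lambda L$ that is at most $\sqrt6/10$. They also record the
rotation threshold \eqref{eq:Lambda}. Soe, Tam and Vetrivel \cite{stv} find the
corresponding parameter range for the golden ratio algorithm. The idea of
placing a difference of operator values after the resolvent comes from
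\cite{tseng,cmt}. Scheme \eqref{eq:split} uses it with the opposite sign.

The best earlier lower bound that we know for $\MM_{\sigma,L}$ is that of
Shugart and Altschuler \cite{sa}. By conformally mapping the exterior of a
half-disc, they show that no span method beats the rate
$1-(\frac4{3\sqrt3}+o(1))/\kappa$ on affine problems, where $\kappa=L/\sigma$.
Their bound covers more algorithms than ours. For stationary methods on
$\MM_{\sigma,L}$ we replace $\frac4{3\sqrt3}\approx0.7698$ by the exact
constant. The computer-assisted study \cite{proofs} reports a golden-ratio limit
for a horizon-dependent one-call method on monotone problems. It observes
numerically that optimized Lipschitz multipliers sit on consecutive iterates.
Section~\ref{sec:mult} proves a principle of this kind in our setting.

Our frequency-domain language is that of integral quadratic constraints
\cite{lrp,zblg}. Limits on the rates certifiable with given multipliers appear
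in \cite{ls}. We must treat all Lipschitz multipliers at once, and then realize
their failure by an operator. The separation step follows the losslessness
argument for the S-procedure \cite{mtreil}, and our spirals are in the spirit
of the heavy-ball cycles of \cite{gtd}.

\medskip\noindent\emph{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:mult} contain the tools.
Section~\ref{sec:ceiling} proves the ceiling, Section~\ref{sec:split} matches
it, and Section~\ref{sec:rate} determines the optimal rate.
Section~\ref{sec:disc} treats monotone operators and states what remains open.

\section{Preliminaries}\label{sec:prelim}
We write $\T$ for the unit circle, $\int f$ for the mean of $f$ over $\T$, and
$\OO$ for the functions holomorphic near the closed unit disc. We use three
classical facts.
\begin{itemize}[leftmargin=2em,itemsep=1pt]
\item \emph{Kirszbraun} \cite{kirszbraun}. A $1$-Lipschitz map from a subset of
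$\R^d$ to $\R^d$ has a $1$-Lipschitz extension to $\R^d$.
\item \emph{Littlewood} \cite[Chapter~1]{duren}. If $f,\omega\in\OO$,
$\omega(0)=0$ and $|\omega|<1$ on the closed disc, then
$\int|f\circ\omega|^2\le\int|f|^2$.
\item \emph{Maximality} \cite{bc}. If $B$ is monotone and Lipschitz, then $B$
and $A+B$ are maximally monotone. Their graphs are sequentially closed in the
weak$\times$strong topology.
\end{itemize}

\begin{lemma}[extension]\label{lem:ext}
Let $\delta>0$, and let $u_k,v_k\in\R^d$ satisfy, for all $k,l\ge0$,
\begin{equation}\label{eq:data}
\|v_k-v_l\|\le\|u_k-u_l\|,\qquad\|v_k\|\le\delta\|u_k\|,\qquad
\inner{v_k}{u_k}\ge0 .
\end{equation}
Then there is a $(1+3\delta)$-Lipschitz map $V\colon\R^d\to\R^d$ with
$Vu_k=v_k$, $V0=0$, and $\inner{Vu}{u}\ge0$ for all $u$.
\end{lemma}
\begin{proof}
Let $V_0$ be a Kirszbraun extension of $u_k\mapsto v_k$. Let $V_1u$ be the
projection of $V_0u$ onto the ball of radius $\delta\|u\|$ about $0$. Then
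$V_1$ is $(1+\delta)$-Lipschitz. For $u\ne0$ and $n=u/\|u\|$, let
$\Pi_uv=v-\min\{\inner vn,0\}\,n$ be the projection onto the half-space
$\{\inner{\cdot}{u}\ge0\}$. Put $Vu=\Pi_uV_1u$ and $V0=0$. Neither projection
changes the data.

If $0<\|u\|\le\|u'\|$, then $\|u\|\,\|n-n'\|\le\|u-u'\|$. Therefore
\[
\|\Pi_uV_1u-\Pi_{u'}V_1u\|\le2\|V_1u\|\,\|n-n'\|\le2\delta\|u-u'\| .
\]
Since $\Pi_{u'}$ is nonexpansive, $\|Vu-Vu'\|\le(1+3\delta)\|u-u'\|$. For $u=0$
use $\|Vu'\|\le\delta\|u'\|$.
\end{proof}

For $\theta>\frac12$ define
\begin{gather*}
q_\theta(z)=\Lambda(\theta)\Bigl(\frac z{1-z}+\theta z\Bigr),\qquad
b_\theta=\frac{2\theta-1}{\Lambda(\theta)}=\theta\sqrt{4\theta^2-1},\qquad
\psi_\theta(z)=b_\theta|1-z|^2,\\
D_\theta(z)=\theta(2\theta+1)-(4\theta^2-1)z+\theta(2\theta-1)z^2 .
\end{gather*}
Here $q_\theta$ is the symbol of plain extrapolation at the threshold
\eqref{eq:Lambda}, with $L=1$. Note that $D_\theta(1)=1$ and that $b_\theta$
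takes every value in $(0,\infty)$.

\begin{lemma}[threshold identities]\label{lem:id}
The zeros of $D_\theta$ are nonreal and lie outside the closed disc. On
$\T\setminus\{1\}$,
\begin{equation}\label{eq:id}
2\Re q_\theta+\psi_\theta(1-|q_\theta|^2)=0,\qquad
1-\psi_\theta q_\theta=D_\theta,\qquad|D_\theta|^2=1+\psi_\theta^2 .
\end{equation}
\end{lemma}
\begin{proof}
The discriminant of $D_\theta$ is $1-4\theta^2<0$, and the product of its zeros
is $\frac{2\theta+1}{2\theta-1}>1$. With $s=|1-z|^2$ and
$\Lambda=\Lambda(\theta)$,
\[
2\Re q_\theta=\Lambda(2\theta-1-\theta s),\qquad
s|q_\theta|^2=\Lambda^2\bigl(1+\theta(1+\theta)s\bigr).
\]
So the first expression in \eqref{eq:id} is affine in $s$. Its constant term is
$\Lambda(2\theta-1)-b_\theta\Lambda^2=0$, and its slope is
$b_\theta-\Lambda\theta^2(2\theta+1)=0$. Since $s=-(1-z)^2/z$, we have
$1-\psi_\theta q_\theta=1+(2\theta-1)(1-z)(1+\theta(1-z))=D_\theta$. The third
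identity follows from the first two.
\end{proof}

\section{A bound for all Lipschitz multipliers}\label{sec:mult}
A stability proof may use the Lipschitz inequality between $u_k$ and $u_{k-j}$
for every lag $j$. In the frequency domain these inequalities give the
following weights. Call a function $\psi$ on $\T$ a \emph{multiplier} if
$\psi\equiv0$ or
\[
\psi(z)=c_0+\sum_{j=1}^nc_j|1-z^j|^2,\qquad c_0>0,\quad c_j\ge0 .
\]
We show that no multiplier does better than the lag-one weights $\psi_\theta$.
The first lemma is the Wiener--Hopf factorization of a killed symmetric random
walk \cite[Chapters~XII and~XVIII]{feller}, and $\omega$ is the generating
function of its ladder height. We include the short proof.

\begin{lemma}[ladder factorization]\label{lem:ladder}
Every nonzero multiplier equals $b|1-\omega|^2$ on $\T$, where $b>0$ and
$\omega$ is a polynomial with $\omega(0)=0$ and $|\omega|<1$ on the closed disc.
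\end{lemma}
\begin{proof}
Write $\psi=c(1-\pi)$, where $c>0$ and $\pi$ is a symmetric Laurent polynomial
of degree at most $n$ with nonnegative coefficients and $\pi(1)<1$. Then
\[
-\log(1-\pi)=\sum_{i\ge1}\pi^i/i=\ell_0+\ell(z)+\ell(\bar z),\qquad
\ell(z)=\sum_{j\ge1}\ell_jz^j,
\]
with summable $\ell_j\ge0$. Put $\omega=1-e^{-\ell}$ and $b=ce^{-\ell_0}$. Then
$\omega(0)=0$, $\psi=b|1-\omega|^2$, and
$1-\omega=e^{\ell_0}(1-\pi)e^{\ell(\bar z)}$ on $\T$.

The Fourier coefficients of $e^{\ell(\bar z)}$ are nonnegative and vanish at
positive indices. So for $j\ge1$ the coefficient $\omega_j$ equals the $j$th
coefficient of $e^{\ell_0}\pi e^{\ell(\bar z)}$. It is nonnegative, and zero
for $j>n$. Hence $|\omega|\le\omega(1)=1-e^{-\ell(1)}<1$ on the closed disc.
\end{proof}

\begin{lemma}[test functions]\label{lem:test}
For every multiplier $\psi$ there are $g,F,G\in\OO$ with $F+gG=1$ such that
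\[
|g|^2=\psi,\quad|F|\le1,\quad|G|\le2\quad\text{on }\T,\qquad
\int\bigl(|gF|^2+|G|^2\bigr)\le\Ls .
\]
\end{lemma}
\begin{proof}
If $\psi\equiv0$, take $g=G=0$ and $F=1$. Otherwise write $\psi=b|1-\omega|^2$
as in Lemma~\ref{lem:ladder}, and choose $\theta$ with $b_\theta=b$.

\medskip\noindent\emph{Step 1 (lag one).}
The functions $g_\theta=\sqrt b\,(1-z)$, $F_\theta=1/D_\theta$ and
$G_\theta=(1-F_\theta)/g_\theta$ belong to $\OO$. On $\T\setminus\{1\}$,
\eqref{eq:id} gives $|F_\theta|\le1$ and
\[
|G_\theta|^2=\frac{\psi_\theta|q_\theta|^2}{|D_\theta|^2}
=\frac{\psi_\theta+2\Re q_\theta}{1+\psi_\theta^2}\le\frac52,
\]
because $2\Re q_\theta\le\Lambda(\theta)(2\theta-1)<2$. Both bounds extend to
the closed disc by the maximum principle. Again by \eqref{eq:id},
\[
|g_\theta F_\theta|^2+|G_\theta|^2
=\frac{2\psi_\theta|q_\theta|^2-2\Re q_\theta}{|D_\theta|^2}
=-2\Re\frac{q_\theta}{D_\theta}.
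\]
The function $q_\theta/D_\theta-\Lambda(\theta)z/(1-z)$ lies in $\OO$ and
vanishes at $0$, so it has mean zero. Also $\Re\frac z{1-z}=-\frac12$ on
$\T\setminus\{1\}$. Thus
$\int(|g_\theta F_\theta|^2+|G_\theta|^2)=\Lambda(\theta)\le\Ls$.

\medskip\noindent\emph{Step 2 (subordination).}
Take $g=g_\theta\circ\omega$, $F=F_\theta\circ\omega$ and
$G=G_\theta\circ\omega$. The pointwise claims are inherited. The integral bound
follows from Littlewood's theorem, applied to $g_\theta F_\theta$ and to
$G_\theta$.
\end{proof}

\begin{proposition}[multiplier bound]\label{prop:mult}
Let $t\in\OO$ with $t(0)=0$, let $\psi$ be a multiplier, and let
$0\le\nu\le1$. Suppose that
\[
X:=2\Re t+\psi(1-|t|^2)+\nu\ge0\quad\text{on }\T .
\]
Then $(1-r)\Re t(r)\le\Ls+\nu+6\sqrt{1-r}$ for all $r\in(0,1)$.
\end{proposition}
\begin{proof}
Take $g,F,G$ from Lemma~\ref{lem:test} and write $t=tF+H$, where
$H=t(1-F)=tgG$.

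\medskip\noindent\emph{Step 1 (the main term).}
Since $\bar F+\bar g\bar G=1$, on $\T$ we have
\[
Z:=2\Re(tF)+|gF|^2+|G|^2+\nu|F|^2=|F|^2X+|\bar g\,tF+G|^2\ge0 .
\]
As $tF$ vanishes at $0$, $\int Z\le\Ls+\nu$. The Poisson kernel $P_r$ of the
point $r$ is at most $2/(1-r)$, so
\[
2\Re(tF)(r)=\int P_r\cdot2\Re(tF)\le\int P_rZ\le\frac{2(\Ls+\nu)}{1-r}.
\]

\medskip\noindent\emph{Step 2 (the remainder).}
On $\T$ we have $\Re t\ge-1$: this is trivial where $|t|\le1$, and follows from
$X\ge0$ elsewhere. Where $|t|\le2$, we have $|H|^2\le16$. Where $|t|>2$,
$X\ge0$ gives $\frac34\psi|t|^2\le2\Re t+1$, and so
$|H|^2\le4\psi|t|^2\le\frac{16}3(2\Re t+1)$. In both cases
$|H|^2\le16(\Re t+2)$.

Since $\int\Re t=0$, it follows that $\int|H|^2\le32$. Cauchy--Schwarz on the
Taylor series gives $|H(r)|\le\sqrt{32/(1-r^2)}\le6/\sqrt{1-r}$. Add the two
estimates.
\end{proof}

\section{The ceiling: main result and proof}\label{sec:ceiling}
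\begin{theorem}\label{thm:ceiling}
Let a linear one-call method have step $\lambda>\Ls/L$. Then there are
$B\in\MM_{0,L}$, a starting point $u_0$, and $\rho>1$ such that
$\liminf_k\rho^{-k}\|u_k\|>0$.
\end{theorem}

We first find finitely many frequencies on which the method fails, and then
build an operator from them. Both statements also cover decaying runs, which
we need in Section~\ref{sec:rate}.

\begin{lemma}[choice of frequencies]\label{lem:freq}
For $\Lambda>\Ls$ and $\delta\in(0,1)$ there is $r_0=r_0(\Lambda,\delta)\in(0,1)$
with the following property. Suppose that
\begin{equation}\label{eq:big}
t\in\OO,\qquad t(0)=0,\qquad(1-r)\Re t(r)\ge\Lambda\ \text{ for some }r\in[r_0,1).
\end{equation}
Let $\varrho\in(0,1)$ and $\chi_j=1-\varrho^jz^j$. Then some finitely supported
probability measure $\mu$ on $\T$ satisfies, with norms in $L^2(\mu)$,
\begin{equation}\label{eq:mu}
\int\Re t\,d\mu<0,\qquad\delta\|t\|>1,\qquad
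\inf_{j\ge1}\bigl(\|t\chi_j\|-\|\chi_j\|\bigr)>0 .
\end{equation}
\end{lemma}
\begin{proof}
Choose $n$ with $(1-\varrho^n)/\delta-(1+\varrho^n)>0$. If $\delta\|t\|>1$,
this number is a lower bound for $\|t\chi_j\|-\|\chi_j\|$ for all $j>n$. So it
suffices to show that the convex hull of the curve
\[
z\mapsto\Bigl(-2\Re t,\ \ \delta^2|t|^2-1,\ \
\bigl(|\chi_j|^2(|t|^2-1)\bigr)_{1\le j\le n}\Bigr),\qquad z\in\T,
\]
meets the open positive orthant.

Suppose that it does not. Separation gives numbers $a,\nu,a_1,\dots,a_n\ge0$,
not all zero, such that
\begin{equation}\label{eq:sep}
2a\Re t+\nu(1-\delta^2|t|^2)+\psi(1-|t|^2)\ge0\ \text{ on }\T,\qquad
\psi=\sum_ja_j|\chi_j|^2 .
\end{equation}
Here $\psi$ is a multiplier, because
$|\chi_j|^2=(1-\varrho^j)^2+\varrho^j|1-z^j|^2$.

Let $M=\max_\T|t|\ge\Lambda/(1-r)$. For $r_0$ close to $1$ we have
$M\ge2/\delta$. At a point where $|t|=M$, \eqref{eq:sep} gives
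$2aM\ge\frac34\nu\delta^2M^2+3\psi$. If $a=0$, all the coefficients would
vanish. So we may take $a=1$, and then
$\nu\le3(1-r)/(\delta^2\Lambda)$, which is at most $1$ for $r_0$ close to $1$.
Proposition~\ref{prop:mult} now yields
\[
\Lambda\le\Ls+\frac{3(1-r)}{\delta^2\Lambda}+6\sqrt{1-r}.
\]
This is false once $r_0$ is close enough to $1$, in terms of $\Lambda$ and
$\delta$ alone.
\end{proof}

\begin{proposition}[realization]\label{prop:real}
Let $\Lambda,\delta,r_0$ be as in Lemma~\ref{lem:freq}, and let $0<\rho\ne1$.
Let $T(z)=\sum_{j\ge1}T_jz^j$ be a real power series such that
$t(z)=T(z/\rho)$ satisfies \eqref{eq:big}. Let $c_k$ and $T_{k,j}$ be real, with
\[
c_0=1,\qquad T_{k,1}\ne0,\qquad\sum_{j=1}^k|T_{k,j}-T_j|\rho^{-j}\to0 .
\]
If $\rho<1$, assume also that $T_{k,j}=T_j$ and $c(z):=\sum_kc_kz^k\in\OO$.
Then there are $V\in\MM_{0,1+3\delta}$, with $x^\star=0$, and a sequence $(u_k)$
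such that
\begin{equation}\label{eq:run}
u_k=c_ku_0-\sum_{j=1}^kT_{k,j}Vu_{k-j}\quad(k\ge1),\qquad
\liminf_k\rho^{-k}\|u_k\|>0 .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1 (a spiral).}
Take $\mu$ from Lemma~\ref{lem:freq} with $\varrho=\min\{\rho,1/\rho\}$, and let
$m>0$ be the infimum in \eqref{eq:mu}. View the complex space $L^2(\mu)$ as a
finite-dimensional real Euclidean space. In it define
\[
\hat v_k=(\rho/z)^k,\qquad
\hat u_k=-\sum_{j=1}^kT_{k,j}\hat v_{k-j}=-t_k\hat v_k,\qquad
t_k(z)=\sum_{j=1}^kT_{k,j}(z/\rho)^j .
\]
Then $\hat u_0=0$ and $\eta_k:=\max_\T|t_k-t|\to0$. By \eqref{eq:mu}, for all
large $k$,
\begin{equation}\label{eq:large}
\inner{\hat v_k}{\hat u_k}=-\rho^{2k}\!\int\Re t_k\,d\mu>0,\qquad
\delta\|\hat u_k\|>\rho^k=\|\hat v_k\| .
\end{equation}
For $k>l$ we have $|\hat v_k-\hat v_l|=\max\{\rho^k,\rho^l\}\,|\chi_{k-l}|$ on
$\T$. Hence
\[
\|\hat u_k-\hat u_l\|-\|\hat v_k-\hat v_l\|
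\ge m\max\{\rho^k,\rho^l\}-\eta_k\rho^k-\eta_l\rho^l .
\]
If $\rho>1$, then $\max_{l\le k}\eta_l\rho^{l-k}\to0$, so the right side is
negative for only finitely many pairs $(k,l)$. If $\rho<1$, it can be negative
for only finitely many values of $l$, and $\|\hat v_k-\hat v_l\|\le2$ always.

\medskip\noindent\emph{Step 2 (repairing the transient).}
For $\gamma\in(0,\delta)$ define scalars by $\xi_0=1$ and
$\xi_k=c_k-\gamma\sum_{j=1}^kT_{k,j}\xi_{k-j}$. Since $T_{k,1}\ne0$, $\xi_k$ is
a polynomial in $\gamma$ of degree exactly $k$. So for all but countably many
$\gamma$, the $\xi_k$ are nonzero and pairwise distinct. Fix such a $\gamma$.

If $\rho<1$, take it so small that $\gamma|T|<1$ on the closed disc. Then
$\sum_k\xi_kz^k=c/(1+\gamma T)\in\OO$, so $\xi_k\to0$. Consequently
$\inf_{k\ne l}|\xi_k-\xi_l|>0$ for each $l$.

For $M>0$, add one coordinate by setting
\[
u_k=(\hat u_k,\,M\xi_k),\qquad v_k=(\hat v_k,\,M\gamma\xi_k).
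\]
Then $u_k=c_ku_0-\sum_jT_{k,j}v_{k-j}$. The new coordinate increases
\[
\|u_k-u_l\|^2-\|v_k-v_l\|^2,\qquad\delta^2\|u_k\|^2-\|v_k\|^2,\qquad
\inner{v_k}{u_k}
\]
by $M^2(1-\gamma^2)(\xi_k-\xi_l)^2$, $M^2(\delta^2-\gamma^2)\xi_k^2$ and
$M^2\gamma\xi_k^2$, respectively. By Step~1, one large $M$ makes all of them
nonnegative. Thus \eqref{eq:data} holds, and Lemma~\ref{lem:ext} provides $V$.
The lower bound in \eqref{eq:run} follows from \eqref{eq:large}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Choose $\delta\in(0,1)$ and $\Lambda$ with $\Ls<\Lambda<\ell\lambda$, where
$\ell=L/(1+3\delta)$. Put $T_{k,j}=\ell p_{k,j}$, $T=\ell p$ and $c_k=1$. Since
$p_j\to\lambda$, we have $(1-r)T(r)\to\ell\lambda$ as $r\uparrow1$. Fix
$r\in[r_0,1)$ with $(1-r)T(r)>\Lambda$, and then $\rho>1$ with
$(1-r)T(r/\rho)\ge\Lambda$. By dominated convergence,
$\sum_{j\le k}|T_{k,j}-T_j|\rho^{-j}\to0$. So Proposition~\ref{prop:real}
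applies, and \eqref{eq:run} is the run of \eqref{eq:method} on
$B=\ell V\in\MM_{0,L}$.
\end{proof}

\begin{example}[matrices do not detect the ceiling]\label{ex:affine}
Take \eqref{eq:shehu} with $C=\HH$, $L=1$, $\beta_k\equiv0.1$ and
$\theta_k\equiv0.9$. Its symbol is
$p=\lambda\bigl(\frac z{1-z}+\frac z{1+0.1z}\bigr)$. An eigenvalue $\mu\ne0$ of
a monotone matrix of norm at most $1$ has $\Re\mu\ge0$ and $|\mu|\le1$. A zero
of $1+\mu p$ on $\T$ therefore requires $\Re p\le0$ and $|p|\ge1$. With
$c=\Re z$, these conditions read
\[
c\le0.45,\qquad(2-2c)(1.01+0.2c)-\lambda^2(4.81-3.6c)\le0 .
\]
The last expression is concave in $c$. It is positive at $c=-1$ and at $c=0.45$
if $\lambda<\sqrt{11/29}\approx0.6159$, so for such $\lambda$ there is no zero
on $\T$. The zeros lie outside the closed disc for small $\mu>0$, and hence by
continuity for all these $\mu$. The eigenvalue $0$ of a monotone matrix is
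semisimple. Thus at $\lambda=0.61$ the method converges on every monotone
matrix of norm at most $1$. By Theorem~\ref{thm:ceiling}, it diverges on some
$B\in\MM_{0,1}$.
\end{example}

\section{A splitting that matches the ceiling}\label{sec:split}
Fix $\theta>\frac12$ and $\lambda>0$, and put $\tau=\theta\lambda$. From
arbitrary $u_0,u_1\in\HH$, iterate for $k\ge1$
\begin{equation}\label{eq:split}
\boxed{\begin{aligned}
e_k&=\tau(Bu_k-Bu_{k-1}),\\
y_{k+1}&=J_{\tau A}\bigl(u_k-\tau Bu_k-2\theta e_k\bigr),\\
u_{k+1}&=u_k+\theta^{-1}(y_{k+1}-u_k)+e_k .
\end{aligned}}
\end{equation}
An iteration needs one new value of $B$ and one resolvent. For $A=0$ it becomes
$u_{k+1}=u_k-\lambda Bu_k-\theta\lambda(Bu_k-Bu_{k-1})$. This recursion is
satisfied by the stationary method with $p_1=(1+\theta)\lambda$ and
$p_j=\lambda$ for $j\ge2$, which has step $\lambda$. That method is
\eqref{eq:shehu} with $C=\HH$, $\theta_k\equiv\theta$ and $\beta_k\equiv0$.

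\begin{theorem}\label{thm:split}
Let $B$ be $L$-Lipschitz and $\sigma$-star-monotone, $\sigma\ge0$, at a solution
$x^\star$ of \eqref{eq:prob}. Let $\lambda L<\Lambda(\theta)$, that is,
$\varepsilon:=(2\theta-1)-(2\theta+1)\tau^2L^2>0$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item The sequence $(u_k)$ is bounded, $y_k-u_k\to0$, and
$\sum_k\dist^2\bigl(0,(A+B)y_k\bigr)<\infty$.
\item If $B$ is monotone, $(u_k)$ and $(y_k)$ converge weakly to a solution.
\item If $\sigma>0$, then $\|u_k-x^\star\|^2=O\bigl((1-1/K)^k\bigr)$, where
$K=\frac1{2\lambda\sigma}+\frac{2\theta}\varepsilon+\theta$.
\end{enumerate}
For $\theta=\varphi/2$ the admissible range is $\lambda L<\Ls$.
\end{theorem}
\begin{proof}
Write
\[
d_k=u_k-u_{k-1},\quad\bar u_k=u_k-x^\star,\quad h_k=\tau(Bu_k-Bx^\star),\quad
s_k=\tfrac2\theta\inner{h_k}{\bar u_k}\ge2\lambda\sigma\|\bar u_k\|^2 .
\]
Then $e_k=h_k-h_{k-1}$ and $\|e_k\|\le\tau L\|d_k\|$, with $\tau L<1$.

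\medskip\noindent\emph{Step 1 (Lyapunov recursion).}
By \eqref{eq:split} there is $a_{k+1}\in Ay_{k+1}$ with
\begin{equation}\label{eq:ay}
y_{k+1}=u_k+\theta(d_{k+1}-e_k),\qquad\lambda(a_{k+1}+Bu_k)=-(d_{k+1}+e_k).
\end{equation}
Since $-Bx^\star\in Ax^\star$, monotonicity of $A$ gives
\begin{align*}
0&\ge2\inner{d_{k+1}+e_k+h_k/\theta}{\bar u_k+\theta(d_{k+1}-e_k)}\\
&=2\inner{\bar u_k}{d_{k+1}+e_k}+2\inner{h_k}{d_{k+1}-e_k}
+2\theta\bigl(\|d_{k+1}\|^2-\|e_k\|^2\bigr)+s_k .
\end{align*}
Let $Q(u,h)=\|u+h\|^2-2\|h\|^2$. Expanding the squares shows that
\[
Q(\bar u_{k+1},h_k)-Q(\bar u_k,h_{k-1})
=2\inner{\bar u_k}{d_{k+1}+e_k}+2\inner{h_k}{d_{k+1}-e_k}
+\|d_{k+1}\|^2+\|e_k\|^2 .
\]
Hence $E_k:=Q(\bar u_k,h_{k-1})+(2\theta-1)\|d_k\|^2$ satisfies
\begin{equation}\label{eq:lyap}
E_{k+1}\le E_k-(2\theta-1)\|d_k\|^2+(2\theta+1)\|e_k\|^2-s_k
\le E_k-\varepsilon\|d_k\|^2-s_k .
\end{equation}

\medskip\noindent\emph{Step 2 (boundedness).}
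Insert $\bar u_k=\bar u_{k-1}+d_k$ into $E_k$ and minimize over $d_k$. Using
$\inner{h_{k-1}}{\bar u_{k-1}}\ge0$ and $\|h_{k-1}\|\le\tau L\|\bar u_{k-1}\|$,
we get
\begin{equation}\label{eq:coer}
E_k\ge\bigl(1-\tfrac1{2\theta}\bigr)\|\bar u_{k-1}+h_{k-1}\|^2-2\|h_{k-1}\|^2
\ge\frac\varepsilon{2\theta}\|\bar u_{k-1}\|^2 .
\end{equation}
Thus $(E_k)$ converges, $(u_k)$ is bounded, and
$\sum_k(\|d_k\|^2+s_k)<\infty$. By \eqref{eq:ay}, the sequences $y_{k+1}-u_k$
and $a_{k+1}+By_{k+1}$ are square-summable. This proves (a).

\medskip\noindent\emph{Step 3 (weak cluster points).}
Let $B$ be monotone, so that Steps 1 and 2 hold at every solution. Suppose that
$(u_{k_i},Bu_{k_i})\rightharpoonup(x,w)$. By (a) and maximality of $A+B$, $x$ is
a solution. For $x^\star=x$, the limit $s_k\to0$ gives
$\inner{Bu_{k_i}}{u_{k_i}}\to\inner wx$. We can therefore pass to the limit in
$\inner{Bu_{k_i}-Bv}{u_{k_i}-v}\ge0$ for each $v$, and maximality of $B$ gives
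$w=Bx$. Since $e_k\to0$, every weak cluster point of the bounded sequence
$\zeta_k=(u_k,\tau Bu_{k-1})$ has the form $(x,\tau Bx)$ with $x$ a solution.

\medskip\noindent\emph{Step 4 (uniqueness of the weak limit).}
Let $\zeta=(x,\tau Bx)$ and $\zeta'=(x',\tau Bx')$ be two such points. By
Step~2, $Q(\zeta_k-\zeta)-Q(\zeta_k-\zeta')$ converges. This expression is a
continuous affine function of $\zeta_k$, so its limit equals both
$-Q(\zeta-\zeta')$ and $Q(\zeta-\zeta')$. Hence
$0=Q(\zeta-\zeta')\ge(1-\tau^2L^2)\|x-x'\|^2$, which proves (b).

\medskip\noindent\emph{Step 5 (geometric rate).}
We have
\[
E_k=\|\bar u_k\|^2+\theta s_k-2\inner{\bar u_k}{e_k}-\|h_{k-1}\|^2
+(2\theta-1)\|d_k\|^2 .
\]
Use $2|\inner{\bar u_k}{e_k}|\le\frac{2\lambda\sigma}\varepsilon\|\bar u_k\|^2
+\frac\varepsilon{2\lambda\sigma}\|d_k\|^2$ and
$\|\bar u_k\|^2\le s_k/(2\lambda\sigma)$. This gives
$E_k\le K(s_k+\varepsilon\|d_k\|^2)\le K(E_k-E_{k+1})$. Now (c) follows from
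\eqref{eq:coer}.
\end{proof}

Theorems~\ref{thm:ceiling} and~\ref{thm:split} answer our question. Among linear
one-call methods whose runs are bounded on all of $\MM_{0,L}$, the supremum of
the steps is exactly $\Ls/L$.

\section{The optimal linear rate}\label{sec:rate}
A method tuned to $\sigma$ and $L$ may use a memory that lengthens with
$\kappa=L/\sigma$. It need not be stable on $\MM_{0,L}$, or have a step at all.
The constant nevertheless stays the same. Define
\[
\rho_\star(\kappa)=\inf_p\ \sup_{B\in\MM_{\sigma,L},\;u_0}\
\limsup_k\|u_k-x^\star\|^{1/k},
\]
where $p$ ranges over all stationary methods, that is, over all real sequences
with $p_1\ne0$.

\begin{theorem}\label{thm:rate}
$\displaystyle\lim_{\kappa\to\infty}\kappa\bigl(1-\rho_\star(\kappa)\bigr)
=2\varphi^{-5/2}$.
\end{theorem}
\begin{proof}
\emph{Step 1 (achievability).}
Fix $\theta=\varphi/2$ and a value $\lambda L<\Ls$.
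Theorem~\ref{thm:split}(c) gives
$\rho_\star\le(1-1/K)^{1/2}=1-(\lambda L+o(1))/\kappa$. So the lower limit is at
least $\Ls$.

\medskip\noindent\emph{Step 2 (the scalar test).}
Fix $\Lambda'>\Ls$, and choose $\delta\in(0,1)$ and $\Lambda$ with
$\Ls<\Lambda<\Lambda'/(1+3\delta)$. Put $\rho=1-\Lambda'/\kappa$ and
$\ell=(L-\sigma)/(1+3\delta)$. For all large $\kappa$,
\begin{equation}\label{eq:kappa}
\rho\ge r_0(\Lambda,\delta),\qquad
(1-\rho)\frac\ell\sigma=\frac{\Lambda'(1-1/\kappa)}{1+3\delta}\ge\Lambda .
\end{equation}
We show that for such $\kappa$ every stationary method has worst-case rate at
least $\rho$. Regard its symbol $p$ as a formal power series. Its iterates $c_k$
for $B=\sigma I$ on $\R$, started at $c_0=1$, have generating function
\[
c(z)=\frac1{(1-z)(1+\sigma p(z))}.
\]
If $\limsup_k|c_k|^{1/k}\ge\rho$, we are done.

\medskip\noindent\emph{Step 3 (a slowly decaying spiral).}
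Otherwise $c$ has radius of convergence greater than $1/\rho$, and so has
\[
T:=\frac{\ell p}{1+\sigma p}=\frac\ell\sigma\bigl(1-(1-z)c(z)\bigr).
\]
Here $T(0)=0$, $T_1=\ell p_1\ne0$ and $T(1)=\ell/\sigma$. By \eqref{eq:kappa},
$t(z)=T(z/\rho)$ satisfies \eqref{eq:big} with $r=\rho$. Take $V$ and $(u_k)$
from Proposition~\ref{prop:real}.

With $U=\sum_ku_kz^k$ and $W=\sum_k(Vu_k)z^k$, \eqref{eq:run} reads
$U=cu_0-TW$. Multiplying by $1+\sigma p$ gives
\[
U=\frac{u_0}{1-z}-p\,(\sigma U+\ell W).
\]
So $(u_k)$ is the run of the method on $B=\sigma I+\ell V\in\MM_{\sigma,L}$, and
$\limsup_k\|u_k\|^{1/k}\ge\rho$. Since $\Lambda'>\Ls$ was arbitrary, the upper
limit is at most $\Ls$.
\end{proof}

In terms of evaluations, the optimal asymptotic cost of accuracy $\epsilon$ for
stationary methods is $(\frac12\varphi^{5/2}+o(1))\,\kappa\log(1/\epsilon)$,
where $\frac12\varphi^{5/2}\approx1.665$. Scheme \eqref{eq:split} achieves this
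cost for every $A$.

\section{Discussion and open problems}\label{sec:disc}
\paragraph{Monotone operators.}
Lipschitz inequalities between distant iterates cannot raise the step.
Monotonicity between distant iterates can.

\begin{proposition}\label{prop:mono}
There is a stationary method with $p_j=\lambda>\Ls/L$ for all large $j$ whose
iterates converge weakly to a zero of $B$, for every monotone $L$-Lipschitz
$B\colon\HH\to\HH$ that has a zero.
\end{proposition}
\begin{proof}
Take $L=1$ and $\theta=\varphi/2$, and drop the subscript from
$q_\theta,D_\theta,\psi_\theta,b_\theta$.

\medskip\noindent\emph{Step 1 (a useful lag).}
The numbers $\gamma_j=\int z^j/|D|^2$ are real and even in $j$. The polynomial
$D$ is a multiple of $1-2\varphi^{-2}z+\varphi^{-3}z^2$, and
$\int\bar z^jD/|D|^2=0$ for $j\ge1$. Therefore
\[
\gamma_j=2\varphi^{-2}\gamma_{j-1}-\varphi^{-3}\gamma_{j-2}\qquad(j\ge1).
\]
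For $j=1$ this gives $\gamma_1=\gamma_0/\varphi$. The numbers
\[
n_j=\int z^j\,\frac{2\Re q}{|D|^2}
=\Ls\bigl(\theta\gamma_{j+1}+\theta\gamma_{j-1}-\gamma_j\bigr)
\]
thus have $n_0=0$ and obey the same recurrence for $j\ge2$. They are not all
zero, since $\Re q\not\equiv0$. The characteristic roots are nonreal, so
$n_J<0$ for some $J\ge1$. Hence $f=|1-z^J|^2\cdot2\Re q/|D|^2$, which extends
continuously to $\T$, has mean $-2n_J>0$.

\medskip\noindent\emph{Step 2 (the filter).}
By Fej\'er's theorem there is a real polynomial $h$ with $h(0)=0$ and
$f+2\Re h>0$ on $\T$. For $\eta>0$ put
\[
p=q+\eta Dh,\qquad m=1+\eta|1-z^J|^2,\qquad X=2m\Re p+\psi(1-|p|^2).
\]
By \eqref{eq:id}, $X=\eta|D|^2(f+2\Re h)+O(\eta^2)$ uniformly on
$\T\setminus\{1\}$. Fix a small $\eta$ with $\inf X>0$ on this set and
$p_1\ne0$. Both $\Re p$ and $\psi|p|^2$ are bounded there, so $\inf X>0$
persists when $p$ is multiplied by a constant slightly larger than $1$. After
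this change, $p-\lambda z/(1-z)$ is a polynomial for some $\lambda>\Ls$.

Use the same formulas inside the disc, and let $P(z)=(1-|z|^2)/|1-z|^2$. Since
$2\Re\frac z{1-z}=P-1$, the function $X-\lambda mP$ extends continuously to the
closed disc. So there are $c>0$ and $r_1\in(0,1)$ with
\begin{equation}\label{eq:fdi}
X\ge c+\lambda P\qquad(r_1\le|z|<1).
\end{equation}

\medskip\noindent\emph{Step 3 (a weighted estimate).}
Translate so that $B0=0$. Fix the starting point $u_0$ and $r\in[r_1,1)$. Let
$\mathcal E$ be the Hilbert space of sequences in $\HH$ with
$\|w\|_r^2=\sum_{k\ge0}r^{2k}\|w_k\|^2<\infty$, extended by zero to $k<0$. Define
\begin{multline*}
\mathcal S(v,w)=\sum_{k\ge0}r^{2k}\Bigl[2\inner{w_k}{v_k}
+2\eta\inner{w_k-w_{k-J}}{v_k-v_{k-J}}\\
+b\|v_k-v_{k-1}\|^2-b\|w_k-w_{k-1}\|^2\Bigr].
\end{multline*}
Then $\mathcal S(v,Bv)\ge0$ for all $v\in\mathcal E$. For $w\in\mathcal E$ let
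$(Rw)_k=u_0-\sum_{j=1}^kp_jw_{k-j}$, so that $Rw\in\mathcal E$. Let
$W(z)=\sum_kw_kz^k$. Parseval's identity gives
\[
\mathcal S(Rw,w)=-\int X(rz)\|W(rz)\|^2+2\inner{W(r^2)}{u_0}
+2\eta\sum_{k<J}r^{2k}\inner{w_k}{u_0}+b\|u_0\|^2 .
\]
Since $W(r^2)=\int P(rz)W(rz)$ and $\int P(rz)=1$, the second term is at most
$\lambda\int P(rz)\|W(rz)\|^2+\|u_0\|^2/\lambda$. The third is at most
$2\eta\sqrt J\,\|w\|_r\|u_0\|$. By \eqref{eq:fdi},
\begin{equation}\label{eq:impl}
\mathcal S(Rw,w)\ge0\quad\Longrightarrow\quad\|w\|_r\le C_0\|u_0\|,
\end{equation}
with $C_0$ independent of $r$.

\medskip\noindent\emph{Step 4 (square-summability).}
We do not yet know that the run $(u_k)$ lies in $\mathcal E$, so we use a
minimax device as in \cite{seiler}. Fix $N$, and restrict $\mathcal S$ to pairs
with $(v_k,w_k)=(u_k,Bu_k)$ for $k\le N$. On this affine space $\mathcal S$ is a
continuous quadratic function. It is strongly convex in $v$ and strongly concave
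in $w$, because $|1-z|\ge1-r$ for $|z|=r$. So it has a saddle point
$(v^\circ,w^\circ)$. The sequences $Rw^\circ$ and $Bv^\circ$ have the prescribed
initial terms, and hence
\[
\mathcal S(Rw^\circ,w^\circ)\ge\mathcal S(v^\circ,w^\circ)
\ge\mathcal S(v^\circ,Bv^\circ)\ge0 .
\]
By \eqref{eq:impl}, $\sum_{k\le N}r^{2k}\|Bu_k\|^2\le C_0^2\|u_0\|^2$. Letting
$r\uparrow1$ and $N\to\infty$ gives $\sum_k\|Bu_k\|^2<\infty$.

\medskip\noindent\emph{Step 5 (weak convergence).}
Let $x_k=u_0-\lambda\sum_{i<k}Bu_i$. As $p_j=\lambda$ for large $j$, the
sequence $u_k-x_k$ is square-summable. For every zero $x^\star$,
\[
\|x_{k+1}-x^\star\|^2\le\|x_k-x^\star\|^2+2\lambda\inner{Bu_k}{u_k-x_k}
+\lambda^2\|Bu_k\|^2 ,
\]
so $\|x_k-x^\star\|$ converges. Every weak cluster point of $(x_k)$ is a zero,
since $Bu_k\to0$ and $u_k-x_k\to0$. Opial's lemma \cite{bc} completes the proof.
\end{proof}

\paragraph{Limitations.}
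The lower bounds concern prescribed coefficients that are stationary or
convergent. They make no claim about periodic multistage methods such as
extragradient, or about coefficients chosen from observed values. The dimension
of the counterexample depends on the method. The points $u_k$ in
\eqref{eq:split} may be infeasible, so $B$ must satisfy the hypotheses on all
of $\HH$, as in \cite{shehu}.

\begin{openproblem}
Find the supremum of the steps for monotone operators. By
Proposition~\ref{prop:mono} it is strictly larger than $\Ls/L$.
\end{openproblem}
\begin{openproblem}
Does Theorem~\ref{thm:rate} remain true for arbitrary prescribed coefficients
$p_{k,j}$?
\end{openproblem}

\section{Conclusion}
The constant $2\varphi^{-5/2}$ arose in \cite{shehu} from tuning one
extrapolation parameter on a rotation. For Lipschitz star-monotone operators it
is the exact step-size limit of all convergent filters, and the exact leading
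constant in the best stationary rate. One step of memory matches both limits,
with or without constraints. Longer memory raises the step only when it can use
more than monotonicity at the solution.

\begin{thebibliography}{99}\small
\bibitem{bc} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{cmt} E.~R. Csetnek, Y. Malitsky and M.~K. Tam, Shadow Douglas--Rachford
splitting for monotone inclusions, \emph{Appl. Math. Optim.} 80 (2019).
\bibitem{duren} P.~L. Duren, \emph{Theory of $H^p$ Spaces}, Academic Press, 1970.
\bibitem{proofs} Exploring theoretical limits and discovering algorithms by
optimizing mathematical proofs, arXiv:2612.33860.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed., Wiley, 1971.
\bibitem{gtd} B. Goujaud, A. Taylor and A. Dieuleveut, Provable
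non-accelerations of the heavy-ball method, arXiv:2307.11291.
\bibitem{kirszbraun} M.~D. Kirszbraun, \"Uber die zusammenziehende und
Lipschitzsche Transformationen, \emph{Fund. Math.} 22 (1934).
\bibitem{lrp} L. Lessard, B. Recht and A. Packard, Analysis and design of
optimization algorithms via integral quadratic constraints, \emph{SIAM J.
Optim.} 26 (2016).
\bibitem{ls} L. Lessard and P. Seiler, Direct synthesis of iterative algorithms
with bounds on achievable worst-case convergence rate, \emph{Amer. Control
Conf.}, 2020.
\bibitem{malitsky} Y. Malitsky, Projected reflected gradient methods for
monotone variational inequalities, \emph{SIAM J. Optim.} 25 (2015).
\bibitem{mt} Y. Malitsky and M.~K. Tam, A forward-backward splitting method for
monotone inclusions without cocoercivity, \emph{SIAM J. Optim.} 30 (2020).
\bibitem{mtreil} A. Megretski and S. Treil, Power distribution inequalities in
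optimization and robustness of uncertain systems, \emph{J. Math. Systems Estim.
Control} 3 (1993).
\bibitem{ntv} N.~H. Nguyen, T.~Q. Trinh and P.~T. Vuong, preprint on the optimal
step-size bound for Popov's algorithm, 2026 (cited from memory).
\bibitem{otl} H. Ou, A. Themelis and P. Latafat, An adaptive linesearch-free
method for monotone variational inequalities under local Lipschitz continuity,
arXiv:2609.15936.
\bibitem{popov} L.~D. Popov, A modification of the Arrow--Hurwicz method for
search of saddle points, \emph{Math. Notes} 28 (1980).
\bibitem{seiler} P. Seiler, Stability analysis with dissipation inequalities and
integral quadratic constraints, \emph{IEEE Trans. Automat. Control} 60 (2015).
\bibitem{shehu} Y. Shehu, A parameter-free adaptive reflected gradient method
for monotone variational inequalities, arXiv:2609.18355.
\bibitem{shehu2} Y. Shehu, The sharp step-size constant for one-call reflection
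splittings on monotone inclusions, arXiv:2609.18373.
\bibitem{sa} H. Shugart and J.~M. Altschuler, Min-max optimization is strictly
easier than variational inequalities, arXiv:2511.03052.
\bibitem{stv} S. Soe, M.~K. Tam and V. Vetrivel, GRAAL for variational
inequalities revisited: sharp parameter range and adaptive step sizes,
arXiv:2610.34975.
\bibitem{tseng} P. Tseng, A modified forward-backward splitting method for
maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000).
\bibitem{zblg} G. Zhang, X. Bao, L. Lessard and R. Grosse, A unified analysis of
first-order methods for smooth games via integral quadratic constraints,
\emph{J. Mach. Learn. Res.} 22 (2021).
\end{thebibliography}
\end{document}
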